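\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MBE}{\mathrm{MBE}}
\newcommand{\MSPE}{\mathrm{MSPE}}
\newcommand{\MSEE}{\mathrm{MSEE}}
\newcommand{\DF}{\mathrm{DF}}
\newcommand{\BRE}{\mathrm{BRE}}
\newcommand{\BSURE}{\mathrm{BSURE}}
\newcommand{\pen}{\mathrm{pen}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}

\begin{document}

\title{Risk Estimators for the Bregman Error in Convex Regularization --
Oracle Inequalities and Their Sharp Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
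\maketitle

\begin{abstract}
We study how closely a data-driven regularization parameter can match the best
one when the reconstruction error is measured by the Bregman distance of the
penalty. The setting is a finite dimensional linear inverse problem with
Gaussian noise of known variance and any convex penalty for which minimizers
exist. We construct a biased, randomized risk estimator. For every $s>1$ and
$K>s/(s-1)$, its penalized minimizer has Bregman risk at most $K$ times that of
an oracle facing $s$ times the noise, plus a remainder. The oracle ranges over a
prescribed interval $0<\alpha\le\alpha_0$. Up to logarithms, the remainder is
$\sigma^2\sqrt{1+\DF}/\alpha$, where $\DF$ denotes the oracle's degrees of
freedom. The bound involves no source condition, no condition number and no
power of the dimension. The constant $s/(s-1)$ is optimal, already for the
LASSO, and for $s=1$ no constant suffices. More generally, if $\theta/\alpha$
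times the prediction risk is added to the bound, then an inequality with leading
constant $K>1$ is possible when $(s-1)K+\theta>s$ and impossible when
$(s-1)K+\theta<s$. For smooth, strongly convex penalties we deduce an oracle
inequality for the mean squared error at the true noise level.
\end{abstract}

\section{Introduction}\label{sec:intro}

A regularization parameter should be judged by the reconstruction it produces.
The data, however, carry direct information only about the image of that
reconstruction under the forward operator. Stein's unbiased risk estimator
\cite{Stein} and its generalization to the solution space \cite{Eldar} are meant
to bridge this gap. Lucka, Proksch, Brune, Bissantz, Burger, Dette and
W\"ubbeling \cite{Lucka} showed, by analysis and by a large simulation study,
that they do so unreliably in ill-posed problems: the selected parameter is
often far too small, for quadratic as well as for $\ell_1$ penalties. They close
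with two suggestions. One is to give up unbiasedness. The other is to replace
the Euclidean risk by one based on Bregman distances, which follow the geometry
of the penalty \cite{BurgerOsher}.

Our first aim is to carry out this programme for arbitrary convex penalties and
forward matrices. Much is known for linear methods. The risk hull method of
Cavalier and Golubev \cite{CavalierGolubev} stabilizes the unbiased estimator by
a penalty, and Golubev \cite{Golubev} extends it to ordered spectral filters and
all degrees of ill-posedness. He points out that for Tikhonov regularization his
remainder grows like the square root of the dimension. Jin and Math\'e
\cite{JinMathe} prove an oracle inequality for a statistical Raus--Gfrerer rule,
and Li and Werner \cite{LiWerner} bound the reconstruction error of the
prediction-based choice in terms of the oracle prediction risk. These results
rest on spectral calculus. For nonlinear methods there are oracle inequalities
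for the prediction error \cite{BellecZhang}, convergence rates under variational
source conditions \cite{Weidling}, Lepskij rules that balance error bounds when
the Bregman distance dominates a power of a norm \cite{WernerHohage}, and
heuristic rules under conditions on the noise \cite{KindermannRaik}. They do not
compare the reconstruction error of a rule with the actual best Bregman risk of
the solution at hand.

Our second aim is to find out which such comparisons are possible at all. Here
the convex theory differs from the linear one. Even for the LASSO, no rule
matches the oracle up to a constant factor and a remainder governed by the
degrees of freedom. This becomes possible, for all convex penalties at once, as
soon as the oracle has to work with slightly noisier data. We determine the
exact rate of exchange between this handicap and the leading constant.

\paragraph{Formal Introduction}
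Let
\begin{equation}\label{eq:model}
y=Ax^*+\eps,\qquad \eps\sim\mathcal N(0,\sigma^2I_m),
\end{equation}
with known $A\in\R^{m\times n}$ and $\sigma>0$, and let
\begin{equation}\label{eq:var}
\hat x_\alpha(y)\in\argmin_{x\in\R^n}\ \tfrac12\|Ax-y\|^2+\alpha R(x).
\end{equation}
Norms without an index are Euclidean. The minimal value in \eqref{eq:var} is
denoted by $J_\alpha(y)$. The following is assumed throughout.

\begin{Assumption}\label{ass}
$R:\R^n\to(-\infty,\infty]$ is convex, $R(x^*)<\infty$, and \eqref{eq:var} has a
solution for every $\alpha>0$ and $y\in\R^m$.
\end{Assumption}

The solution need not be unique, but $A\hat x_\alpha(y)$ and
$R(\hat x_\alpha(y))$ are, and so is the subgradient
$p=A^*(y-A\hat x_\alpha(y))/\alpha\in\partial R(\hat x_\alpha(y))$. For a noise
vector $z\in\R^m$ and $\hat x=\hat x_\alpha(Ax^*+z)$ we define the prediction
error and the Bregman error by
\[
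F_\alpha(z):=A(\hat x-x^*),\qquad
D_\alpha(z):=R(x^*)-R(\hat x)-\ip{p}{x^*-\hat x}\ \ge0 .
\]
For $R=\frac12\|\cdot\|^2$ we have $D_\alpha(z)=\frac12\|\hat x-x^*\|^2$. With
$z\sim\mathcal N(0,\tau^2I_m)$, the \emph{mean Bregman error}, the \emph{mean
squared prediction error} and the \emph{degrees of freedom} at noise level
$\tau$ are
\begin{gather*}
\MBE(\alpha,\tau):=\E D_\alpha(z),\qquad
\MSPE(\alpha,\tau):=\E\|F_\alpha(z)\|^2,\\
\DF(\alpha,\tau):=\tau^{-2}\,\E\ip{z}{F_\alpha(z)}
=\E\operatorname{div}F_\alpha(z)\in[0,m].
\end{gather*}
We fix an upper bound $\alpha_0$ for the parameters of the oracle and set
\[
\ell(\alpha):=1+\log\frac{m\alpha_0}{\alpha},\qquad
\rho_s(\alpha):=\frac{\sigma^2}{\alpha}
\Bigl(\sqrt{\ell(\alpha)\,\DF(\alpha,s\sigma)}+\ell(\alpha)\Bigr).
\]
A \emph{rule} $\hat\alpha\in(0,\infty)$ is a measurable function of $y$ and of
independent auxiliary random variables. It may depend on $A,R,\sigma,\alpha_0$.
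It returns the reconstruction $\hat x_{\hat\alpha}(y)$, whose Bregman error is
$D_{\hat\alpha}(\eps)$.

\begin{Definition}
Let $s\ge1$, $K>1$ and $\theta\ge0$. The triple $(s,K,\theta)$ is
\emph{attainable} if there is a constant $C$ such that for all
$m,n,A,R,\sigma,\alpha_0$ some rule satisfies, for every $x^*$,
\begin{equation}\label{eq:oracle}
\E D_{\hat\alpha}(\eps)\le\inf_{0<\alpha\le\alpha_0}
\Bigl\{K\,\MBE(\alpha,s\sigma)+\theta\,\frac{\MSPE(\alpha,s\sigma)}{\alpha}
+C\rho_s(\alpha)\Bigr\}.
\end{equation}
\end{Definition}

The term $\MSPE/\alpha$ accompanies the Bregman error in the classical estimates
\cite{BurgerOsher}. It can be of much larger order than the error itself, so the
case of main interest is $\theta=0$. Our main result, Theorems~\ref{thm:upper}
and~\ref{thm:lower}, is that
\begin{equation}\label{eq:law}
(s,K,\theta)\ \text{is attainable if}\ (s-1)K+\theta>s,
\quad\text{and not attainable if}\ (s-1)K+\theta<s .
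\end{equation}
For $\theta=0$ the critical constant is thus $s/(s-1)$. At the true noise level
the critical weight is $\theta=1$, however large $K$ is.

Section~\ref{sec:est} constructs the risk estimator. Section~\ref{sec:prop}
states its properties and Section~\ref{sec:lim} the lower bounds.
Section~\ref{sec:concl} concludes. The proofs are collected in
Appendix~\ref{sec:proofs}.

\section{Risk Estimators for Convex Regularization}\label{sec:est}

\subsection{Dual Problem and Risk Representations}\label{sec:dual}

Convex duality takes the place of the singular system. With $R^\star$ the convex
conjugate of $R$, let
\[
\Phi(\omega):=R(x^*)+R^\star(A^*\omega)-\ip{\omega}{Ax^*},\qquad
\omega_\alpha(z):=\frac{z-F_\alpha(z)}{\alpha}.
\]
The function $\Phi$ is convex, lower semicontinuous and nonnegative. Since
$p=A^*\omega_\alpha(z)$ lies in $\partial R(\hat x)$, we have
$R^\star(p)=\ip p{\hat x}-R(\hat x)$ and $\hat x\in\partial R^\star(p)$.
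Therefore
\begin{equation}\label{eq:sub}
D_\alpha(z)=\Phi(\omega_\alpha(z)),\qquad
F_\alpha(z)\in\partial\Phi(\omega_\alpha(z)).
\end{equation}
The definition of $D_\alpha$ also gives
\begin{equation}\label{eq:Drep}
\alpha D_\alpha(z)=\alpha\bigl(R(x^*)-R(\hat x)\bigr)
+\ip{z}{F_\alpha(z)}-\|F_\alpha(z)\|^2 .
\end{equation}
By \eqref{eq:sub}, $\omega_\alpha(z)$ attains the minimum in
\begin{equation}\label{eq:psi}
\psi_\alpha(z):=\min_\omega\Bigl\{\alpha\Phi(\omega)
+\tfrac12\|z-\alpha\omega\|^2\Bigr\},
\end{equation}
and hence
\begin{equation}\label{eq:psirep}
\psi_\alpha(z)=\alpha D_\alpha(z)+\tfrac12\|F_\alpha(z)\|^2
=\alpha R(x^*)+\tfrac12\|z\|^2-J_\alpha(Ax^*+z).
\end{equation}
As a Moreau envelope, $\psi_\alpha$ is convex and has the $1$-Lipschitz gradient
$F_\alpha$. This implies (see \cite{BauschkeCombettes})
\begin{equation}\label{eq:coco}
\tfrac12\|F_\alpha(z')-F_\alpha(z)\|^2\le
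\psi_\alpha(z')-\psi_\alpha(z)-\ip{F_\alpha(z)}{z'-z}\le\tfrac12\|z'-z\|^2 .
\end{equation}
We measure the propagated noise by
\[
\Gamma_\alpha(z):=\psi_\alpha(z)-\psi_\alpha(0)-\ip{F_\alpha(0)}{z},\qquad
\Lambda(\alpha,\tau):=\E\Gamma_\alpha(z),\quad z\sim\mathcal N(0,\tau^2I_m).
\]
By \eqref{eq:coco},
$\|\nabla\Gamma_\alpha(z)\|^2=\|F_\alpha(z)-F_\alpha(0)\|^2\le2\Gamma_\alpha(z)$,
so $\sqrt{\Gamma_\alpha}$ is $1$-Lipschitz. Convexity gives
$\Gamma_\alpha(z)\le\ip{F_\alpha(z)-F_\alpha(0)}{z}$. Together with
\eqref{eq:psirep} and $\psi_\alpha(0)\ge0$ this yields
\begin{equation}\label{eq:Lambda}
\Lambda(\alpha,\tau)\le\tau^2\DF(\alpha,\tau)\le\tau^2m,\qquad
\Lambda(\alpha,\tau)\le\alpha\MBE(\alpha,\tau)+\tfrac12\MSPE(\alpha,\tau).
\end{equation}

Up to the irrelevant constant $R(x^*)$, the Bregman risk has an unbiased
estimator that does not invert $A$. With
$\mathrm{df}_\alpha=\operatorname{div}_yA\hat x_\alpha(y)$, put
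\[
\BSURE(\alpha):=-R(\hat x_\alpha(y))
+\frac{m\sigma^2-\|y-A\hat x_\alpha(y)\|^2-\sigma^2\mathrm{df}_\alpha}{\alpha}.
\]
Then \eqref{eq:Drep} shows that
\begin{equation}\label{eq:bsure}
\BSURE(\alpha)+R(x^*)-D_\alpha(\eps)=\frac{m\sigma^2-\|\eps\|^2}{\alpha}
+\frac{\ip{\eps}{F_\alpha(\eps)}-\sigma^2\mathrm{df}_\alpha}{\alpha},
\end{equation}
which is centered. A Stein correction of this type is used in \cite{Gupta} for
regularized linear programs with a noisy objective. The change of risk alone
cures nothing, however. For $R=\frac12\|\cdot\|^2$ and invertible $A$, the
function $2\,\BSURE$ differs from the SURE of \cite{Lucka} by a term independent
of $\alpha$. The first term on the right of \eqref{eq:bsure} has standard
deviation $\sqrt{2m}\,\sigma^2/\alpha$, and it includes all directions of the
data space that have no influence on the reconstruction.

\subsection{A Biased Risk Estimator}

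Multiplied by $\alpha$, the harmful term does not depend on $\alpha$. It should
therefore cancel from a suitably weighted difference of two risks. For such a
difference to be useful, it has to dominate the risk. The Bregman risk is not
monotone in $\alpha$, but it is monotone when parameter and noise are increased
\emph{together}. This is the case $z'=z$ of part (a) below.

\begin{Lemma}\label{lem:scale}
For all $\alpha,\tau>0$, $\lambda>1$ and $z,z'\in\R^m$:
\begin{enumerate}
\item[(a)] $\displaystyle D_\alpha(z)\le D_{\lambda\alpha}(\lambda z')
+\frac{\lambda\|z-z'\|^2}{4(\lambda-1)\alpha}$,
\item[(b)] $\|F_\alpha(z)\|\le\|F_{\lambda\alpha}(\lambda z)\|
\le\lambda\|F_\alpha(z)\|$,
\item[(c)] $D_{\lambda\alpha}(\lambda z)\le D_\alpha(z)
+(1-1/\lambda)\|F_{\lambda\alpha}(\lambda z)\|^2/\alpha$,
\item[(d)] $\Lambda(\alpha,\tau)\le\Lambda(\lambda\alpha,\lambda\tau)
+\alpha\MBE(\lambda\alpha,\lambda\tau)$.
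\end{enumerate}
\end{Lemma}

Fix $1=t_0<t_1<t_2$. Draw $\xi,\xi'\sim\mathcal N(0,\sigma^2I_m)$, independent
of each other and of $y$, and form
\[
y_1:=y+\sqrt{t_1^2-1}\,\xi,\qquad
y_2:=y_1+\sqrt{t_2^2-t_1^2}\,\xi',\qquad
y^-:=y-\frac{\xi}{\sqrt{t_1^2-1}} .
\]
Then $y_i$ has noise level $t_i\sigma$, and $y^-$, $y_1$, $y_2-y_1$ are
independent. The pair $(y_1,y^-)$ is the Gaussian data splitting used in the
coupled bootstrap \cite{Oliveira}. Combining several artificially increased
noise levels is reminiscent of simulation-extrapolation \cite{CookStefanski}.
With $x_i:=\hat x_{t_i\alpha}(y_i)$ we define the \emph{Bregman risk estimator}
\begin{equation}\label{eq:BRE}
\BRE(\alpha):=\frac{1}{t_2-t_1}\Bigl(t_1R(x_1)-t_2R(x_2)
+\frac1\alpha\ip{Ax_2-Ax_1}{y^-+y_2-Ax_1-Ax_2}\Bigr).
\end{equation}
We abbreviate $B_i:=\MBE(t_i\alpha,t_i\sigma)$,
$P_i:=\MSPE(t_i\alpha,t_i\sigma)$ and $\Lambda_i:=\Lambda(t_i\alpha,t_i\sigma)$.
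In particular, $B_0$ is the risk of $\hat x_\alpha(y)$.

\begin{Proposition}\label{prop:hull}
We have
\[
\E\,\BRE(\alpha)+R(x^*)=H(\alpha):=\frac{t_2B_2-t_1B_1}{t_2-t_1}.
\]
Moreover $B_0\le B_1\le B_2\le H(\alpha)$, and
\begin{equation}\label{eq:Hbounds}
H(\alpha)\le B_2+\min\Bigl\{\frac{t_1B_2}{t_2-t_1},\frac{P_2}{t_2\alpha}\Bigr\},
\qquad H(\alpha)\le B_0+\frac{t_2^2P_0}{\alpha}.
\end{equation}
\end{Proposition}

Following the risk hull idea \cite{CavalierGolubev,Golubev}, we add a penalty
for the random fluctuations. Their size is unknown for a nonlinear method, and
we estimate it by second differences of the minimal value:
\begin{gather*}
G_i(\alpha):=\|y_i-y\|^2+2J_{t_i\alpha}(y)-J_{t_i\alpha}(y_i)
-J_{t_i\alpha}(2y-y_i),\qquad i=1,2,\\
\pen(\alpha):=\frac{\sigma\sqrt{\ell(\alpha)\,(G_1(\alpha)+G_2(\alpha))}
+\sigma^2\ell(\alpha)}{\alpha}.
\end{gather*}
By \eqref{eq:psirep}, $G_i$ is a second difference of the convex function
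$\psi_{t_i\alpha}$ and so is nonnegative. For $\eta\in(0,1]$ and $\kappa>0$ the
rule is
\begin{equation}\label{eq:rule}
\hat\alpha\in\argmin_{\alpha\in\mathcal A}\
\BRE(\alpha)+\kappa\,\pen(\alpha),\qquad
\mathcal A:=\{\alpha_0(1+\eta/m)^{-k}:k=0,1,2,\dots\}.
\end{equation}
Ties are resolved in favour of the largest parameter. The rule uses only
solutions of \eqref{eq:var}, and no derivatives of them.

\subsection{An Illustrative Example}\label{sec:example}

The possible remainders lead to different rates already for quadratic
regularization. Let $R=\frac12\|\cdot\|^2$,
$A=\operatorname{diag}(1,\frac12,\dots,\frac1m)$, $x^*=(1,0,\dots,0)$ and
$\alpha_0=1$, and let $\sigma\to0$ with $m=\lceil\sigma^{-4}\rceil$. For
$m^{-2}\le\alpha\le1$, summing over the singular values gives
\[
\MBE(\alpha,\sigma)\asymp\alpha^2+\sigma^2\alpha^{-3/2},\quad
\frac{\MSPE(\alpha,\sigma)}{\alpha}\asymp\alpha+\sigma^2\alpha^{-3/2},\quad
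\DF(\alpha,\sigma)\asymp\alpha^{-1/2}.
\]
Smaller $\alpha$ only increase the variance terms. The oracle risk is of order
$\sigma^{8/7}$, attained at $\alpha\asymp\sigma^{4/7}$.

An oracle inequality with the remainder $\sigma^2\sqrt m/\alpha$ suggested by
\eqref{eq:bsure} does not even give convergence. One with $\theta>0$ gives the
order $\sigma^{4/5}$. In contrast, $\rho_s$ is of order
$\sigma^{9/7}\sqrt{\log(1/\sigma)}$ at the oracle parameter, so
\eqref{eq:oracle} with $\theta=0$ gives the oracle rate for every fixed $s$.

\section{Properties of the Parameter Choice Rule}\label{sec:prop}

\subsection{Bregman Risk}

We first compare the rule with the function $H$ on the grid.

\begin{Theorem}\label{thm:grid}
Let Assumption~\ref{ass} hold, $1<t_1<t_2$ and $\eta\in(0,1]$. There are
$\kappa$ and $C$, depending only on $t_1,t_2,\eta$, such that the minimum in
\eqref{eq:rule} is attained almost surely and
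\[
\E D_{\hat\alpha}(\eps)\le\inf_{\alpha\in\mathcal A}\Bigl\{(1+\eta)H(\alpha)
+\frac C\alpha\Bigl(\sigma\sqrt{\ell(\alpha)\Lambda(t_2\alpha,t_2\sigma)}
+\sigma^2\ell(\alpha)\Bigr)\Bigr\}.
\]
\end{Theorem}

The grid accumulates at zero and the bound holds in expectation. It therefore
accounts for rare choices of very small parameters, which were the main source
of error in \cite{Lucka}.

The remainder contains no squared bias, although the fluctuations of
$\BRE(\alpha)$ do depend on the bias. The proof splits off a fluctuation common
to all $\alpha$, which does not affect the minimizer, and controls the rest by
the Bregman error itself.

Combining Theorem~\ref{thm:grid} with \eqref{eq:Hbounds} gives the first half of
\eqref{eq:law}.

\begin{Theorem}\label{thm:upper}
Let $s\ge1$, $K>1$ and $\theta\ge0$ satisfy $(s-1)K+\theta>s$. There are
$t_1,t_2,\eta,\kappa$ and $C$, depending only on $(s,K,\theta)$, such that the
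rule \eqref{eq:rule} satisfies \eqref{eq:oracle} whenever Assumption~\ref{ass}
holds. In particular, for $s>1$ and $K>s/(s-1)$,
\[
\E D_{\hat\alpha}(\eps)\le\inf_{0<\alpha\le\alpha_0}
\bigl\{K\,\MBE(\alpha,s\sigma)+C\rho_s(\alpha)\bigr\}.
\]
\end{Theorem}

This covers, for example, $\ell_q$ penalties with $q\ge1$, discrete total
variation, entropy and nuclear norm penalties, with an arbitrary matrix $A$.

\subsection{Euclidean Risk}

For smooth and strongly convex penalties, increasing parameter and noise
together changes the risk by a bounded factor only. We then obtain a comparison
at the true noise level for
$\MSEE(\alpha):=\E\|\hat x_\alpha(y)-x^*\|^2$. Let
$N(\alpha):=\operatorname{tr}\bigl(A(A^*A+\alpha I)^{-1}A^*\bigr)$.

\begin{Corollary}\label{cor:msee}
Let $R$ be differentiable and $c_1$-strongly convex on $\R^n$, with
$c_2$-Lipschitz gradient. Let $\hat\alpha$ be the rule of
Theorem~\ref{thm:upper} for $(s,K,\theta)=(2,3,0)$, run with $2\alpha_0$ in
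place of $\alpha_0$. Then, with an absolute constant $C$, for all $A$ and $x^*$,
\[
\E\|\hat x_{\hat\alpha}(y)-x^*\|^2\le\inf_{0<\alpha\le\alpha_0}
\Bigl\{12\Bigl(\frac{c_2}{c_1}\Bigr)^3\MSEE(\alpha)
+\frac{C\sigma^2}{c_1\alpha}
\Bigl(\sqrt{\ell(\alpha)N(c_1\alpha)}+\ell(\alpha)\Bigr)\Bigr\}.
\]
\end{Corollary}

\section{Limitations for Non-Quadratic Regularization}\label{sec:lim}

The results of this section apply to all rules, whether or not they come from a
risk estimator. The first shows that the condition in Theorem~\ref{thm:upper} is
sharp for the LASSO. It allows a remainder that is linear in the degrees of
freedom and contains any power of the logarithm.

\begin{Theorem}\label{thm:lower}
Let $s\ge1$ and $K,\theta\ge0$ satisfy $(s-1)K+\theta<s$, and let $C,q\ge1$. For
$R=\|\cdot\|_1$ and $\sigma=1$ there are $m$, an invertible
$A\in\R^{m\times m}$ and $\alpha_0$ such that no rule satisfies
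\begin{equation}\label{eq:false}
\E D_{\hat\alpha}(\eps)\le\inf_{0<\alpha\le\alpha_0}
\Bigl\{K\,\MBE(\alpha,s)+\theta\,\frac{\MSPE(\alpha,s)}\alpha
+C\,\frac{\DF(\alpha,s)+\ell(\alpha)^q}{\alpha}\Bigr\}
\end{equation}
for all $x^*$.
\end{Theorem}

Since $\rho_s\le2\sigma^2(\DF+\ell)/\alpha$, this proves the second half of
\eqref{eq:law}. The example has two parts. A pair of almost collinear columns
makes small parameters harmful. A sparse signal just below the detection limit
cannot be noticed by any rule, yet it rewards an oracle for choosing a small
parameter.

For $\theta=0$, the square root term in $\rho_s$ is also necessary, including
its logarithmic factor. Its constant cannot be made arbitrarily small, whatever
$s$ and $K$ are.

\begin{Theorem}\label{thm:rem}
Let $s,K,C\ge1$ and $\sigma=1$. There are $m$, $\alpha_0$ and a finite convex
$R$ such that, for $A=I_m$, no rule satisfies
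\begin{equation}\label{eq:false2}
\E D_{\hat\alpha}(\eps)\le\inf_{0<\alpha\le\alpha_0}\Bigl\{K\,\MBE(\alpha,s)
+\frac{\sqrt{\ell(\alpha)\DF(\alpha,s)}}{30\,\alpha}
+C\,\frac{\ell(\alpha)}\alpha\Bigr\}
\end{equation}
for all $x^*$.
\end{Theorem}

\section{Conclusion}\label{sec:concl}

Taken together, the two suggestions of \cite{Lucka} lead to a parameter choice
with a guarantee for general convex penalties that does not involve the
conditioning of the forward matrix. The bias of the estimator \eqref{eq:BRE}
removes the contribution of the total noise energy, and its sign is known. Its
price is the factor $s/(s-1)$ against an oracle with $s$ times the noise, and no
rule can pay less. Comparison with a handicapped optimum is familiar from online
algorithms, where a ratio of the same form occurs \cite{SleatorTarjan}.

Several questions remain. We have not decided the boundary case
$(s-1)K+\theta=s$. The proof does not provide a practical value of $\kappa$, and
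we have not tested the rule numerically. The noise must be Gaussian with known
variance. Finally, for one-homogeneous penalties the Bregman distance does not
dominate a norm, so norm estimates for $\ell_1$ or total variation
regularization need further arguments.

\appendix
\section{Proofs}\label{sec:proofs}

We use two facts about a standard Gaussian vector $X$.

The first is Gaussian concentration \cite{BLM}: if $g\ge0$ is $L$-Lipschitz and
$u\ge1$, then with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:conc}
\bigl|g(X)-(\E g(X)^2)^{1/2}\bigr|\le3L\sqrt u .
\end{equation}
This follows from the usual bound around the mean and
$\operatorname{Var}g(X)\le L^2$.

The second is Maurey's infimum convolution inequality \cite{Maurey}: if $f,g\ge0$
are measurable and $f(x)\le g(x')+\frac14\|x-x'\|^2$ for all $x,x'$, then
\begin{equation}\label{eq:tau}
\E e^{f(X)}\cdot\E e^{-g(X)}\le1 .
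\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Let $\omega,F,D$ belong to $(\alpha,z)$, and let $\omega',F',D'$ belong to
$(\lambda\alpha,\lambda z')$. Put
$d:=\alpha(\omega'-\omega)=z'-z+F-F'/\lambda$. By \eqref{eq:sub},
\begin{equation}\label{eq:two}
\ip Fd\le\alpha(D'-D)\le\ip{F'}d .
\end{equation}
Consequently
\[
(1-1/\lambda)\,\alpha(D'-D)\ge\ip{F-F'/\lambda}{d}
=\|d\|^2-\ip{z'-z}{d}\ge-\tfrac14\|z'-z\|^2,
\]
which is (a).

Now let $z'=z$. Then \eqref{eq:two} gives $\ip{F'-F}{\lambda F-F'}\ge0$. By the
Cauchy--Schwarz inequality, $(\|F'\|-\|F\|)(\lambda\|F\|-\|F'\|)\ge0$, which is
(b). Next, \eqref{eq:two} and (b) give
$\alpha(D'-D)\le\ip{F'}{F-F'/\lambda}\le(1-1/\lambda)\|F'\|^2$, which is (c).

Finally, \eqref{eq:psi} shows that
\[
\lambda^{-2}\psi_{\lambda\alpha}(\lambda z)=\min_\omega
\Bigl\{\frac\alpha\lambda\Phi(\omega)+\tfrac12\|z-\alpha\omega\|^2\Bigr\},
\]
with minimizer $\omega'$. Hence
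$\psi_\alpha(z)\le\lambda^{-2}\psi_{\lambda\alpha}(\lambda z)+\alpha D'$ and
$\psi_\alpha(0)\ge\lambda^{-2}\psi_{\lambda\alpha}(0)$. Subtracting and taking
expectations proves (d).
\end{proof}

From now on we write $\eps_0:=\eps$, $\eps_i:=y_i-Ax^*$ for $i=1,2$, and
$\eps^-:=y^--Ax^*$. We abbreviate $D_i:=D_{t_i\alpha}(\eps_i)$,
$F_i:=F_{t_i\alpha}(\eps_i)$ and $\Gamma_i:=\Gamma_{t_i\alpha}(\eps_i)$. The
vectors
\[
\zeta_1:=\eps_1-\eps_2-\eps^-,\qquad\zeta_2:=\eps^-
\]
are centered isotropic Gaussian, and $\zeta_i$ is independent of $\eps_i$.

\begin{proof}[Proof of Proposition~\ref{prop:hull}]
The inner product in \eqref{eq:BRE} equals
\[
\ip{F_2-F_1}{\eps^-+\eps_2}-\|F_2\|^2+\|F_1\|^2 .
\]
Applying \eqref{eq:Drep} to $D_1$ and $D_2$ gives
\begin{equation}\label{eq:ident}
(t_2-t_1)\bigl(\BRE(\alpha)+R(x^*)\bigr)=t_2D_2-t_1D_1
+\frac{\ip{F_1}{\zeta_1}+\ip{F_2}{\zeta_2}}{\alpha}.
\end{equation}
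All terms are integrable by \eqref{eq:psirep} and \eqref{eq:coco}, and the inner
products are centered. This gives the mean.

Lemma~\ref{lem:scale}(a) gives $B_0\le B_1\le B_2$. Moreover
\[
H(\alpha)=B_2+\frac{t_1(B_2-B_1)}{t_2-t_1}.
\]
Here $0\le B_2-B_1\le B_2$, and part (c) gives
$B_2-B_1\le(1-t_1/t_2)P_2/(t_1\alpha)$. This proves $H\ge B_2$ and the first
bound in \eqref{eq:Hbounds}. The second follows from the first, because
$B_2\le B_0+(1-1/t_2)P_2/\alpha$ by (c) and $P_2\le t_2^2P_0$ by (b).
\end{proof}

The next lemma bounds the motion of the noise-free dual variable
$\bar\omega_\alpha:=\omega_\alpha(0)=-F_\alpha(0)/\alpha$ in terms of the noisy
Bregman error.

\begin{Lemma}\label{lem:path}
Let $0<\gamma\le\beta$ and $c:=\bar\omega_\gamma-\bar\omega_\beta$. Let
$c^\circ$ be a unit vector with $c=\|c\|c^\circ$. Then for every $z$,
\[
\|c\|\le\sqrt{\frac{D_\beta(z)}{\gamma}}
+\frac{3\sqrt{\Gamma_\beta(z)}+|\ip{c^\circ}{z}|}{\beta}.
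\]
\end{Lemma}

\begin{proof}
Write $\omega,D,\Gamma$ for the quantities at $(\beta,z)$, and put
$h:=F_\beta(z)-F_\beta(0)$. Then $\beta(\omega-\bar\omega_\beta)=z-h$, and
\eqref{eq:psirep} gives
\[
\beta\bigl(D-D_\beta(0)\bigr)
=\Gamma+\beta\ip{F_\beta(0)}{\omega-\bar\omega_\beta}-\tfrac12\|h\|^2 .
\]
By \eqref{eq:sub},
$D_\gamma(0)-D_\beta(0)\ge\ip{F_\beta(0)}{\bar\omega_\gamma-\bar\omega_\beta}$.
These two relations give the right inequality in
\[
\gamma\ip{\bar\omega_\gamma}{\bar\omega_\gamma-\omega}\le D-D_\gamma(0)
\le\beta\ip{\bar\omega_\beta}{\bar\omega_\gamma-\omega}+\Gamma/\beta .
\]
The left one is the subgradient inequality at $\bar\omega_\gamma$. It follows
that
\[
\ip c{\bar\omega_\gamma-\omega}
\le\Bigl(\frac1\gamma-\frac1\beta\Bigr)\bigl(D-D_\gamma(0)\bigr)
+\frac\Gamma{\beta^2}\le\frac D\gamma+\frac\Gamma{\beta^2}.
\]
Since $\bar\omega_\gamma-\omega=c-(z-h)/\beta$ and $\|h\|\le\sqrt{2\Gamma}$,
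\[
\|c\|^2\le\frac D\gamma+\frac\Gamma{\beta^2}
+\|c\|\,\frac{|\ip{c^\circ}z|+\sqrt{2\Gamma}}{\beta}.
\]
Solving this quadratic inequality proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Replacing $(A,y,\alpha,\alpha_0)$ by
$(A/\sigma,y/\sigma,\alpha/\sigma^2,\alpha_0/\sigma^2)$, we may assume
$\sigma=1$. Constants depend only on $t_1,t_2,\eta$. Put $\delta:=\eta/6$. Fix a
comparison parameter $a\in\mathcal A$ and set
\[
b:=t_2a,\qquad B_*:=\MBE(b,t_2),\qquad\Lambda_*:=\Lambda(b,t_2),\qquad
\rho_*:=\frac{\sqrt{\ell(a)\Lambda_*}+\ell(a)}{a}.
\]

\emph{Step 1: the common fluctuation.}
The centered random variable
\[
U:=-\frac{\ip{\bar\omega_b}{t_1\zeta_1+t_2\zeta_2}}{t_2-t_1}
\]
does not depend on $\alpha$. For $\alpha\in\mathcal A$ and $i=1,2$ let
$h_i:=F_i-F_{t_i\alpha}(0)$ and $c_i:=\bar\omega_b-\bar\omega_{t_i\alpha}$. Then
$F_i=h_i+t_i\alpha c_i-t_i\alpha\bar\omega_b$. With
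$S(\alpha):=\BRE(\alpha)+R(x^*)-U$, identity \eqref{eq:ident} becomes
\begin{equation}\label{eq:S}
S(\alpha)=D_2+\frac{t_1(D_2-D_1)}{t_2-t_1}
+\frac1{t_2-t_1}\sum_{i=1}^2\ip{h_i/\alpha+t_ic_i}{\zeta_i}.
\end{equation}

\emph{Step 2: deviations for one parameter.}
Fix $\alpha\in\mathcal A$ and $u\ge1$. We claim that, with probability at least
$1-Ce^{-u}$, the following hold for $i=1,2$:
\begin{gather}
\max\{D_0,D_1\}\le D_2+Cu/\alpha,\label{eq:E1}\\
\sqrt{\Gamma_i}\le\sqrt{\Lambda_i}+C\sqrt u,\qquad
\sqrt{\Lambda_i}\le C\bigl(\sqrt{G_i}+\sqrt u\bigr),\label{eq:E2}\\
|\ip{h_i}{\zeta_i}|\le C\sqrt{u\Gamma_i},\qquad
|\ip{c_i^\circ}{\zeta_i}|+|\ip{c_i^\circ}{\eps_i}|\le C\sqrt u .\label{eq:E3}
\end{gather}

For \eqref{eq:E1}, let $j\in\{0,1\}$ and $\nu:=1/t_j-1/t_2$. By
Lemma~\ref{lem:scale}(a), the functions $f(x)=\nu\alpha D_{t_j\alpha}(t_jx)$ and
$g(x)=\nu\alpha D_{t_2\alpha}(t_2x)$ satisfy the hypothesis of \eqref{eq:tau}.
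Thus $\E e^{\nu\alpha D_j}\,\E e^{-\nu\alpha D_2}\le1$. The Cauchy--Schwarz
inequality gives $\E e^{\nu\alpha(D_j-D_2)/2}\le1$, regardless of the dependence
between $D_j$ and $D_2$. Now apply Markov's inequality.

The first bound in \eqref{eq:E2} is \eqref{eq:conc} for
$\sqrt{\Gamma_{t_i\alpha}}$. For the second, write $\psi:=\psi_{t_i\alpha}$ and
$v:=y_i-y$, which is independent of $\eps$. By \eqref{eq:psirep},
\[
G_i=\psi(\eps+v)+\psi(\eps-v)-2\psi(\eps).
\]
Let $d_\pm:=\nabla\psi(\eps\pm v)-\nabla\psi(\eps)$. The gradient of $G_i$ with
respect to $(\eps,v)$ is $(d_++d_-,\,d_+-d_-)$. Its squared norm is
$2\|d_+\|^2+2\|d_-\|^2$, which is at most $4G_i$ by \eqref{eq:coco}. So
$\sqrt{G_i}$ is $1$-Lipschitz in $(\eps,v)$. Furthermore
$\E G_i=2\Lambda_i-2\Lambda(t_i\alpha,1)$. Since $\Gamma_{t_i\alpha}$ is convex
and vanishes at $0$, we have $0\le\Lambda(t_i\alpha,1)\le\Lambda_i/t_i$.
Therefore
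\begin{equation}\label{eq:EG}
2(1-1/t_i)\Lambda_i\le\E G_i\le2\Lambda_i,
\end{equation}
and \eqref{eq:conc} gives the second bound.

Finally, \eqref{eq:E3} consists of scalar Gaussian tail bounds. For the first we
condition on $\eps_i$ and use $\|h_i\|^2\le2\Gamma_i$. The vectors $c_i^\circ$
are deterministic.

\emph{Step 3: a lower bound for the criterion.}
Let $r\ge0$ and $u:=2\ell(\alpha)+r$, and work on the event of Step~2. Put
$Q:=\bigl(\sqrt{u(\Lambda_1+\Lambda_2)}+u\bigr)/\alpha$. From
$\sqrt u\le\sqrt{2\ell(\alpha)}+r$, $\Lambda_i\le Cm$ and \eqref{eq:E2} we get
\begin{equation}\label{eq:Q}
Q\le C\,\pen(\alpha)+Cr\sqrt m/\alpha .
\end{equation}
By \eqref{eq:S}--\eqref{eq:E3}, there is a constant $C_0$ with
\begin{equation}\label{eq:Slow}
S(\alpha)\ge D_2-C_0Q-C_0\sqrt u\,\bigl(\|c_1\|+\|c_2\|\bigr).
\end{equation}
We bound $\|c_i\|$ in two cases.

Suppose $t_i\alpha\ge b$. Then $\alpha\ge a$, so $\ell(\alpha)\le\ell(a)$ and
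$u/a\le2\rho_*+r/a$. Lemma~\ref{lem:path} with
$(\gamma,\beta,z)=(b,t_i\alpha,\eps_i)$ and Step~2 give
\[
\sqrt u\,\|c_i\|\le\sqrt{uD_2/a}+Cu/a+CQ .
\]
By Young's inequality,
\[
C_0\sqrt u\,\|c_i\|\le\tfrac\delta2D_2+C(Q+\rho_*+r/a).
\]

Suppose $t_i\alpha<b$. Then $1/a\le t_2/\alpha$. We use Lemma~\ref{lem:path}
with $(\gamma,\beta)=(t_i\alpha,b)$ and average over
$z\sim\mathcal N(0,t_2^2I_m)$. This yields
\[
\|c_i\|\le\sqrt{B_*/\alpha}+C\bigl(\sqrt{\Lambda_*}+1\bigr)/a .
\]
If $\alpha\ge a/m$, then $\ell(\alpha)\le2\ell(a)$ and
$\sqrt{\ell(\alpha)\Lambda_*}/a\le2\rho_*$. If $\alpha<a/m$, then
$\Lambda_*\le Cm$ gives
$\sqrt{\ell(\alpha)\Lambda_*}/a\le C\ell(\alpha)/\alpha\le CQ$. In both
situations
\[
C_0\sqrt u\,\|c_i\|\le\tfrac\delta2B_*+C(Q+\rho_*+r\sqrt m/\alpha).
\]

Insert these bounds into \eqref{eq:Slow}, and use \eqref{eq:Q} and
$D_2\ge D_0-CQ$. We obtain a constant $C_1$, independent of $a$ and $\alpha$,
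such that
\[
X_\alpha:=(1-\delta)D_\alpha(\eps)-S(\alpha)-C_1\pen(\alpha)
-\delta B_*-C_1\rho_*
\]
satisfies
\[
\Prob\bigl(X_\alpha>C_1r(\sqrt m/\alpha+1/a)\bigr)\le Ce^{-2\ell(\alpha)-r}
\qquad\text{for all }r\ge0 .
\]

\emph{Step 4: summation over the grid.}
Let $W:=\sup_{\alpha\in\mathcal A}\max\{X_\alpha,0\}$. We integrate in $r$ and
use $e^{-2\ell(\alpha)}\le\alpha^2/(m\alpha_0)^2$ and
$\sum_{\alpha\in\mathcal A}\alpha\le2m\alpha_0/\eta$. This gives
\[
\E W\le C\sum_{\alpha\in\mathcal A}
\Bigl(\frac{\sqrt m}\alpha+\frac1a\Bigr)\frac{\alpha^2}{m^2\alpha_0^2}
\le\frac Ca\le C\rho_* .
\]
Set $\kappa:=C_1+1$. For all $\alpha\in\mathcal A$,
\[
S(\alpha)+\kappa\,\pen(\alpha)\ge(1-\delta)D_\alpha(\eps)+\pen(\alpha)
-\delta B_*-C_1\rho_*-W .
\]
The left side differs from the criterion in \eqref{eq:rule} by a term
independent of $\alpha$. The right side tends to infinity almost surely as
$\alpha\to0$, so the minimum is attained. Comparing $\hat\alpha$ with $a$ and
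using $\E S(a)=H(a)$, we find
\[
(1-\delta)\,\E D_{\hat\alpha}(\eps)
\le H(a)+\kappa\,\E\,\pen(a)+\delta B_*+C\rho_* .
\]
By \eqref{eq:EG} and Lemma~\ref{lem:scale}(d),
$\E(G_1(a)+G_2(a))\le4\Lambda_*+2t_1aB_*$. The inequalities of Jensen and Young
then give $\kappa\,\E\,\pen(a)\le\delta B_*+C\rho_*$. Since $B_*\le H(a)$ and
$(1+2\delta)/(1-\delta)\le1+\eta$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $\eta\in(0,1]$ so small that $K_0:=K/(1+\eta)^4$ and
$\theta_0:=\theta/(1+\eta)^4$ still satisfy $K_0>1$ and
$(s-1)K_0+\theta_0>s$. Put $\tau:=s\sigma$. We first show that, for suitable
$t_1,t_2$, every $a\in\mathcal A$ and $\beta:=sa$,
\begin{equation}\label{eq:mid}
\E D_{\hat\alpha}(\eps)\le(1+\eta)^2\Bigl(K_0\MBE(\beta,\tau)
+\theta_0\frac{\MSPE(\beta,\tau)}\beta\Bigr)
+\frac C\beta\Bigl(\sigma\sqrt{\ell(a)\Lambda(\beta,\tau)}
+\sigma^2\ell(a)\Bigr).
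\end{equation}
Below, $B_i,P_i,\Lambda_i$ are evaluated at $a$.

Let $s>1$. Take $t_2=s$ and $\vartheta:=\min\{\theta_0,1\}$. Bounding the
minimum in \eqref{eq:Hbounds} by a convex combination gives
\[
H(a)\le\Bigl(1+\frac{(1-\vartheta)t_1}{s-t_1}\Bigr)B_2
+\vartheta\,\frac{P_2}{\beta}.
\]
As $t_1\downarrow1$, the bracket tends to $(s-\vartheta)/(s-1)<K_0$. We fix
$t_1$ such that it is at most $K_0$. Theorem~\ref{thm:grid} then gives
\eqref{eq:mid}.

Let $s=1$, so that $\theta_0>1$. Take $t_2=\sqrt{\theta_0}$ and
$t_1=(1+t_2)/2$. By \eqref{eq:Hbounds}, $B_2\le H(a)\le V:=B_0+\theta_0P_0/a$.
By \eqref{eq:Lambda} and $P_2\le\theta_0P_0$ we have $\Lambda_2\le CaV$. The
remainder in Theorem~\ref{thm:grid} is thus at most $\eta V+C\sigma^2\ell(a)/a$,
and \eqref{eq:mid} follows again.

It remains to pass from the grid to the interval. Given
$\alpha\in(0,\alpha_0]$, choose $a\in\mathcal A$ such that
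$\lambda:=\alpha/\beta\in[1,1+\eta/m]$. Then $\ell(a)\le C\ell(\alpha)$. We
claim that
\begin{align*}
\MBE(\beta,\tau)&\le\MBE(\alpha,\tau)+\tau^2/\beta,\\
\sqrt{\MSPE(\beta,\tau)}&\le\sqrt{\MSPE(\alpha,\tau)}+\tau,\\
\sqrt{\Lambda(\beta,\tau)}
&\le\sqrt{\Lambda(\alpha,\tau)+\beta\MBE(\alpha,\tau)}+\tau .
\end{align*}
We may assume $\lambda>1$. The first bound is Lemma~\ref{lem:scale}(a) with
$z'=z/\lambda$. The second follows from
$\|F_\beta(z)\|\le\|F_\alpha(\lambda z)\|\le\|F_\alpha(z)\|+\|z\|/m$. The third
follows from
$\sqrt{\Gamma_\beta(z)}\le\sqrt{\Gamma_\beta(z/\lambda)}+\|z\|/m$ and part (d)
at noise level $\tau/\lambda$.

Insert these bounds into \eqref{eq:mid}, and use Young's inequality,
$1/\beta\le(1+\eta)/\alpha$ and \eqref{eq:Lambda}. The coefficient of
$\MBE(\alpha,\tau)$ becomes at most $(1+\eta)^2K_0+\eta\le K$. That of
$\MSPE(\alpha,\tau)/\alpha$ becomes at most $(1+\eta)^4\theta_0=\theta$. All
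other terms are at most $C\rho_s(\alpha)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:msee}]
The Bregman error lies between $\frac{c_1}2\|\hat x-x^*\|^2$ and
$\frac{c_2}2\|\hat x-x^*\|^2$. Let
\[
v:=\hat x_\alpha(Ax^*+z)-x^*,\qquad v':=\hat x_{2\alpha}(Ax^*+2z)-x^*,
\]
and let $p,p'$ be the gradients of $R$ at these two reconstructions. The
optimality conditions give $2\alpha(p'-p)=A^*A(2v-v')$, and so
$\ip{p'-p}{2v-v'}\ge0$. Hence
\[
c_1\|v'-v\|^2\le\ip{p'-p}{v'-v}\le\ip{p'-p}{v}\le c_2\|v'-v\|\,\|v\| .
\]
Thus $\|v'\|\le2(c_2/c_1)\|v\|$, and
$\MBE(2\alpha,2\sigma)\le2c_2(c_2/c_1)^2\,\MSEE(\alpha)$.

Next let $h:=\hat x_\alpha(Ax^*+z)-\hat x_\alpha(Ax^*)$ and
$M:=A^*A+c_1\alpha I$. Strong convexity gives $\ip h{Mh}\le\ip z{Ah}$. The
Cauchy--Schwarz inequality then yields $\ip z{Ah}\le\ip{A^*z}{M^{-1}A^*z}$, so
$\DF(\alpha,\tau)\le N(c_1\alpha)$ for all $\alpha,\tau$. The claim follows by
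evaluating \eqref{eq:oracle} at $2\alpha$, since $N$ is nonincreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\delta\in(0,\frac12)$ such that
\begin{equation}\label{eq:gap}
K\Bigl(1-\frac{1-\delta}s\Bigr)+\theta\,\frac{1-\delta}s<1 .
\end{equation}
For an integer $M\to\infty$ put
\[
T:=\sqrt{2\log M},\qquad\mu:=(1-\delta)T,\qquad
k:=\lceil M^{\delta^2/2}\rceil,\qquad m:=2+kM,\qquad\alpha_0:=m^4,
\]
and
\[
A:=\begin{pmatrix}A_0&0\\0&I_{kM}\end{pmatrix},\qquad
A_0:=\begin{pmatrix}m^4&m^4\\m^2&-m^2\end{pmatrix}.
\]
In this proof subscripts of vectors denote coordinates, and $Z$ is a standard
normal variable. All signals have $x_1^*=x_2^*=1/(2m^3)$, so that $(y_1,y_2)$
has mean $(m,0)$. Under $\Prob_0$ all other entries of $x^*$ vanish. Under
$\Prob_1$ they form $k$ blocks of length $M$. In each block, independently, one
uniformly chosen entry equals $\mu$ and the rest vanish. Suppose that for all
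large $M$ some rule satisfies \eqref{eq:false} for all $x^*$.

\emph{Step 1: the two parts of the problem.}
The problem separates, and the Bregman error is $\|x^*\|_1-\ip p{x^*}$. In the
first part, the residual $(r_1,r_2)$ is the projection of $(y_1,y_2)$ onto
\[
\{r:\|A_0^*r\|_\infty\le\alpha\}=\{r:|r_1|+|r_2|/m^2\le\alpha/m^4\}.
\]
Each $r_j$ lies between $0$ and $y_j$. This part contributes
$m^{-3}-mr_1/\alpha\in[0,2m^{-3}]$ to the Bregman error. For
$\alpha\le\alpha_0$ it contributes $O(1)$ to $\MSPE(\alpha,s)$ and at most $2$
to $\DF(\alpha,s)$.

The second part is soft thresholding at level $\alpha$, and $p_j$ is
$y_j/\alpha$ clipped to $[-1,1]$. Consider noise level $s$. A zero entry
contributes nothing to the Bregman error, at most $2s^2e^{-\alpha^2/(2s^2)}$ to
$\MSPE$, and at most $e^{-\alpha^2/(2s^2)}$ to $\DF$. An entry $\mu$ contributes
$\mu(1-p_j)$ to the Bregman error, at most $\mu^2+s^2$ to $\MSPE$, and at most
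$1$ to $\DF$.

\emph{Step 2: under $\Prob_0$ the rule must choose a large parameter.}
For $\alpha=\alpha_0$ and $y_1\ge1$ we have $1-r_1=|r_2|/m^2\le|y_2|/m^2$. Hence
\[
\MBE(\alpha_0,s)\le m^{-3}\bigl(s\,m^{-2}+2\,\Prob(m+sZ<1)\bigr)=O(m^{-5}).
\]
Also $\MSPE(\alpha_0,s)$ and $\DF(\alpha_0,s)$ are $O(1)$. So \eqref{eq:false}
gives $\E_0D_{\hat\alpha}=O(m^{-4}\log^qm)$.

The event $\{|y_2|\ge(m+|y_1|)/m^2\}$ has probability tending to one. On this
event, for every $\alpha\le m$, the projection is one of the vertices
$(0,\pm\alpha/m^2)$, and the Bregman error equals $m^{-3}$. Therefore
$\Prob_0(\hat\alpha\le m)\to0$.

\emph{Step 3: $\Prob_0$ and $\Prob_1$ cannot be distinguished.}
We use the truncated second moment argument of sparse detection theory
\cite{Ingster}. The likelihood ratio of one block is
$L=M^{-1}\sum_je^{\mu y_j-\mu^2/2}$. Let $L'$ be the same sum restricted to the
indices with $y_j\le T$. Then
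\begin{align*}
\E_0(L-L')&=\Prob(Z>T-\mu)\le M^{-\delta^2},\\
\operatorname{Var}_0L'&\le M^{-1}e^{\mu^2}\,\Prob(Z\le T-2\mu)
\le e^{-(T-\mu)^2}=M^{-2\delta^2},
\end{align*}
where we used $2\mu\ge T$. Thus $\E_0|L-1|\le3M^{-\delta^2}$. The total
variation distance between the two laws of $y$ is at most
$3kM^{-\delta^2}\to0$. It follows that $\Prob_1(\hat\alpha>m)\to1$.

\emph{Step 4: contradiction.}
If $\hat\alpha>m$, then $|p_j|\le|y_j|/m$ for $j>2$. Hence
\[
\E_1D_{\hat\alpha}\ge k\mu\Bigl(\Prob_1(\hat\alpha>m)-\frac{\mu+1}m\Bigr)
=k\mu\,(1-o(1)).
\]
On the other hand, take any $x^*$ in the support of the prior, and
$\alpha=sT$. At a nonzero entry and noise level $s$, we have
$y_j/\alpha\to(1-\delta)/s<1$ in probability. Step~1 therefore gives
\begin{gather*}
\MBE(\alpha,s)=k\mu\Bigl(1-\frac{1-\delta}s+o(1)\Bigr),\qquad
\frac{\MSPE(\alpha,s)}\alpha\le k\mu\Bigl(\frac{1-\delta}s+o(1)\Bigr),\\
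\DF(\alpha,s)+\ell(\alpha)^q=O(k).
\end{gather*}
Averaging \eqref{eq:false} over the prior and dividing by $k\mu$ contradicts
\eqref{eq:gap} for large $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rem}]
We use a two-point argument in the manner of Brown and Low \cite{BrownLow}.
Write $x=(x_1,x')\in\R\times\R^{m-1}$, and let $\alpha_0:=m^2$ and
$R(x):=\max\{x_1+\|x'\|,0\}$. This is the support function of
$\mathcal K:=\{p:\|p'\|\le p_1\le1\}$. The subgradient $p$ is therefore the
projection of $y/\alpha$ onto $\mathcal K$, and the Bregman error is
$R(x^*)-\ip p{x^*}$. The coordinate $p_1$ minimizes
\[
h\mapsto(h-y_1/\alpha)^2+\max\{\|y'\|/\alpha-h,0\}^2
\]
over $[0,1]$. In particular, $p_1=1$ whenever $y_1+\|y'\|\ge2\alpha$. Also
$p_1\le\|y\|/\alpha$, because $0\in\mathcal K$.

Let $b:=\frac12\sqrt{\log m}$ and $x^\pm:=(\pm b,0)$. The Bregman error equals
$bp_1$ for $x^-$ and $b(1-p_1)$ for $x^+$. Suppose that for all large $m$ some
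rule satisfies \eqref{eq:false2} at both points. Let $\hat p_1$ be the value of
$p_1$ at $\hat\alpha$.

For $x^-$ we evaluate \eqref{eq:false2} at $\alpha_0$. Since
$\MBE(\alpha_0,s)\le b(b+s\sqrt m)/m^2$ and $\DF\le m$, the bound is at most
$1/m$ for large $m$. Thus $\Prob_-(\hat p_1\ge\frac12)\le2/(bm)$. As
$\E_-(d\Prob_+/d\Prob_-)^2=e^{4b^2}=m$, the Cauchy--Schwarz inequality gives
$\Prob_+(\hat p_1\ge\frac12)\le\sqrt{2/b}\to0$. Hence
\[
\E_+D_{\hat\alpha}\ge\bigl(\tfrac14-o(1)\bigr)\sqrt{\log m}.
\]

For $x^+$ we evaluate \eqref{eq:false2} at $\alpha=s\sqrt m/4$. At noise level
$s$, Chebyshev's inequality gives $\Prob(y_1+\|y'\|<2\alpha)=O(1/m)$, so
$\MBE(\alpha,s)\to0$. Moreover $\ell(\alpha)\le3\log m$ for large $m$. The bound
is therefore at most $\frac{4\sqrt3}{30}\sqrt{\log m}+o(1)$. Since
$4\sqrt3/30<1/4$, this is a contradiction.
\end{proof}

\end{document}
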